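# Lorentzian problems on Heisenberg groups in a cylinder

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Heisenberg group with timelike centre all Lorentzian distances are infinite. We confine the trajectories to a vertical cylinder over a bounded Lipschitz domain.

In dimension three, let the base be a Jordan domain with Cheeger constant $h$. Longest trajectories exist between all causally related points exactly when $h>1$, and the distance then grows with the height at the rate $(1-h^{-2})^{-1/2}$. If the base is also convex, a longest trajectory of large height $Z$ has speed $v=1/h+O(1/Z)$. Outside two arcs of bounded length, its projection runs exactly along the boundary of the union of the discs of radius $v$ contained in the base.

In dimension $2n+1$, let $D_n$ be the infimum of the diameters of the projections of nonconstant closed trajectories. We show that $D_1=4$, that circles are not extremal for $n\ge2$, and that $D_n-2\sqrt3$ is positive and of exact order $n^{-2}$. The proof shows that a closed Euclidean curve of length $l$ and diameter $D$ spans a disc of area at most $lD/(2\sqrt3)$. This is the best constant valid in all dimensions.

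## 1. Introduction

A basic problem of Lorentzian geometry is to find the longest causal curve between two points [3]. Unlike the Riemannian problem of shortest curves, it can fail to have solutions on a homogeneous space, because a closed timelike curve can be traversed any number of times.

This happens in the first of the three problems on the Heisenberg group studied by Galyaev and Sachkov [1], where the centre of the group is timelike. The system is globally controllable, all distances equal $+\infty$, and no trajectory is longest; see also [2, Theorem 13 and Corollary 2]. The closed trajectories responsible for this are large. It is therefore natural to ask *in which vertical cylinders the problem becomes solvable, what its solutions look like there, and how thin a cylinder must be to exclude closed trajectories.*

We recall the definitions. The Heisenberg group of dimension $2n+1$ is $G_n=\{(w,z)\mid w\in\mathbb C^n,\ z\in\mathbb R\}$. We give it the left-invariant Lorentzian metric
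$$g=|dw|^2-(dz+\alpha)^2,\qquad \alpha=\tfrac12\langle iw,dw\rangle ,$$
where $\langle\cdot,\cdot\rangle$ is the real scalar product. For $n=1$ and $w=x-iy$ this is the first metric of [1]. For $n=2$ it is the five-dimensional Gödel universe of [4]. A Lipschitz curve is *admissible* if its velocity is future directed and causal, or zero, almost everywhere. The future is the side of $\partial/\partial z$. For a rectifiable curve $\gamma$ in $\mathbb C^n$ we write $l(\gamma)$ for its length and put $A(\gamma)=\int_\gamma\alpha$.

Several ingredients are known. The ratio $A/l$ on loops is the threshold for the causality of a stationary spacetime, as in the work of Harris [5]. Lee and Manzano [6] found that the Cheeger constant obstructs complete spacelike surfaces in such spacetimes. Linear growth rates of the Lorentzian distance belong to Lorentzian Aubry–Mather theory, see Suhr [7]. Theorem 1 below adapts these ideas to a cylinder with boundary and computes the rate. Unions of equal discs in a convex set are known to solve isoperimetric problems for *subsets* of that set [8, 9]. Here we deal with curves that have prescribed ends and wind many times.

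The main results are the following; we have not found them in the literature.

- Theorems 2 and 3 describe the longest trajectories over a planar convex base.
- Theorems 4 and 5 give the sharp dimension-free bound $2\sqrt3$ for the diameter of a closed trajectory, and the order of its correction in dimension $2n+1$. The standard argument, which combines a cone with Jung's theorem, gives the dimension-free bound $2\sqrt2$.

The proof of Theorem 4 uses Hurwitz's Fourier method [10] and mean squared chords, as in Lükő [11].

## 2. First problem: an arbitrary base

### 2.1. Problem statement

Let $K\subset\mathbb C^n$ be the closure of a bounded connected Lipschitz domain. Consider the problem
$$\dot w=u,\qquad \dot z=u_0-\tfrac12\langle iw,u\rangle,\qquad |u|\le u_0,\qquad w\in K,\tag{1}$$
$$q(0)=q_0=(w_0,z_0),\qquad q(t_1)=q_1=(w_1,z_1),\tag{2}$$
$$J=\int_0^{t_1}\sqrt{u_0^2-|u|^2}\,dt\to\max .\tag{3}$$
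Let $d=d(q_0,q_1)$ be the supremum of $J$, with $d=0$ if $q_1$ is not attainable. We call $Z=z_1-z_0$ the *height*. For a curve $\gamma$ in $K$ from $w_0$ to $w_1$ put $T(\gamma)=Z+A(\gamma)$.

**Lemma 1.** *The curve $\gamma$ is the projection of a trajectory of (1), (2) if and only if $T\ge l$. The largest value of $J$ on such trajectories is $\sqrt{T^2-l^2}$. For $T>0$ it is attained exactly when $|u|=vu_0$ almost everywhere, where $v=l/T$.*

*Proof.* By (1), $\int u_0\,dt=T$ and $\int|u|\,dt=l$, so $T\ge l$. The reverse triangle inequality for the vectors $(u_0,|u|)$ of the Minkowski plane gives the bound on $J$ and the case of equality. Conversely, if $T\ge l$ and $T>0$, traverse $\gamma$ in time $T$ with speed $v$ and take $u_0=1$. The case $T=l=0$ is trivial. ∎

We call $v$ the *speed* of the trajectory. By Lemma 1,
$$T(\gamma)^2-l(\gamma)^2\le d^2\qquad\text{whenever } T(\gamma)>0 .\tag{4}$$
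Define
$$\rho=\rho(K)=\sup\{A(\gamma)/l(\gamma)\mid \gamma\text{ is a nonconstant closed curve in }K\}.$$
This number is positive because $K$ contains a small circle, and finite because $\alpha$ is bounded on $K$.

**Lemma 2.** *There is a constant $C=C(K)$ with the following properties.*

1. *Every curve in $K$ satisfies $A\le\rho l+C$.*
2. *For any $w_0,w_1\in K$ and $L\ge1$ there is a curve in $K$ from $w_0$ to $w_1$ with $l\le L+C$ and $A\ge\rho L-C$.*

*Proof.* Any two points of $K$ are joined in $K$ by a curve on which $l$ and $|A|$ are uniformly bounded. Closing up a given curve in this way proves item 1.

For item 2, take a closed curve with $A/l\ge\rho-1/L$ and extend its arclength parametrization periodically. The mean of $A$ over its arcs $[s,s+L]$ is at least $\rho L-1$. Choose an arc on which $A$ is at least this mean, and join its ends to $w_0$ and $w_1$. ∎

### 2.2. Attainable set and existence of optimal trajectories

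**Theorem 1.**

1. *If $\rho>1$, system (1) is globally controllable in $K\times\mathbb R$, and $d\equiv+\infty$.*
2. *If $\rho=1$, the system is not globally controllable, and every closed trajectory has $J=0$. Nevertheless $d=+\infty$ for all sufficiently large $Z$.*
3. *If $\rho<1$, there are no nonconstant closed trajectories, and every attainable point is reached by a longest trajectory. As $Z\to+\infty$, uniformly in $w_0,w_1$, the speed of longest trajectories tends to $\rho$, and*
$$d(q_0,q_1)=\frac{Z}{\sqrt{1-\rho^2}}+O(1).\tag{5}$$

*Proof.* 1. The curves of Lemma 2(2) have $T-l\ge Z+(\rho-1)L-2C$, which tends to $+\infty$ with $L$. Apply Lemma 1.

2. On any trajectory $Z\ge l-A\ge-C$, so the system is not globally controllable. On a closed trajectory $T=A\le l$, so $J=0$. If $Z>2C$, the curves of Lemma 2(2) have $T-l\ge Z-2C>0$ and $T\to\infty$. Hence $T^2-l^2\to\infty$.

3. On a closed trajectory $T=A\le\rho l\le\rho T$, so $T=0$ and the trajectory is constant.

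On any trajectory $l\le T\le Z+\rho l+C$. Thus the projections in a maximizing sequence have bounded length, and a subsequence of their constant speed parametrizations converges uniformly. Under this convergence $A$ is continuous and $l$ is lower semicontinuous. By Lemma 1 the limit lifts to a longest trajectory.

For a longest trajectory with speed $v$ we have $T\le Z+\rho vT+C$, so
$$d=T\sqrt{1-v^2}\le (Z+C)\,\frac{\sqrt{1-v^2}}{1-\rho v}.\tag{6}$$
On $[0,1]$ the last fraction has its unique maximum $(1-\rho^2)^{-1/2}$ at $v=\rho$. This gives the upper bound in (5).

For the lower bound apply Lemma 2(2) with $L=\rho Z/(1-\rho^2)$. The resulting curve has
$$T\ge \frac Z{1-\rho^2}-C,\qquad l\le\frac{\rho Z}{1-\rho^2}+C,$$
and (4) applies. Finally, (5) and (6) together force $v\to\rho$. ∎

The *Cheeger constant* of a planar domain is $h=\inf P(E)/|E|$. The infimum is over its subsets of positive area $|E|$, and $P$ is the perimeter. For a Lipschitz domain it suffices to take smooth sets compactly contained in it [12].

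**Corollary 1.** *Let $n=1$, and let $K$ be the closure of a Lipschitz Jordan domain with Cheeger constant $h$. Then $\rho=1/h$. Hence longest trajectories exist for all attainable pairs if and only if $h>1$.*

*Proof.* The winding number $\chi$ of a closed curve in $K$ vanishes outside $K$. It is an integer-valued function of bounded variation, with $\int\chi=A$ and total variation at most $l$ [13, §4.5]. Put $E_j=\{\chi\ge j\}$. By the coarea formula,
$$A\le\sum_{j\ge1}|E_j|\le\frac1h\sum_{j\ge1}P(E_j)\le\frac lh .\tag{7}$$
Conversely, apply $A\le\rho l$ to the oriented boundary components of a smooth set $E\subset K$. Their sum gives $|E|\le\rho P(E)$. ∎

## 3. Second problem: a convex base in the plane

### 3.1. Problem statement

Let $n=1$, and let $K$ be a compact convex set with nonempty interior. No smoothness is assumed. We look for the solutions of problem (1)–(3).

Let $B$ be the closed unit disc, and put
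$$K_{-v}=\{c\mid c+vB\subset K\},\qquad C_v=K_{-v}+vB .$$
Thus $C_v$ is the union of the discs of radius $v$ contained in $K$.

By a theorem of Kawohl and Lachand-Robert [8], $\rho=1/h$ is the unique positive solution of
$$|K_{-\rho}|=\pi\rho^2,\tag{8}$$
and $C_\rho$ is the set on which the Cheeger constant is attained. In particular, $\rho$ is smaller than the inradius of $K$. By (8) and Theorem 1, the cylinder contains a closed trajectory with $J>0$ exactly when $|K_{-1}|>\pi$. The critical disc has radius $2$, and the critical square has side $2+\sqrt\pi$.

### 3.2. Normal and abnormal extremals

Fix a longest trajectory with nonconstant projection $w(s)$, $s\in[0,l]$, parametrized by arclength. Its speed $v=l/T$ lies in $(0,1]$. The normal case $v<1$ and the abnormal, lightlike, case $v=1$ are treated together.

**Lemma 3.** *The curve $w$ is of class $C^{1,1}$. Write $w'=e^{i\theta}$, $\kappa=\theta'$ and $\nu=-iw'$. Then $0\le\kappa\le1/v$. At almost every $s$ with $\kappa(s)<1/v$, the vector $\nu(s)$ is an outer normal to $K$ at $w(s)$.*

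*Proof.* Let $\tilde w:[0,l]\to K$ be a Lipschitz curve with the same ends. Then
$$\Delta A:=A(\tilde w)-A(w)=\int\Big\langle i(\tilde w-w),\frac{\tilde w'+w'}2\Big\rangle ds .$$
Suppose that $T+\Delta A>0$. By (4) and the Cauchy–Schwarz inequality,
$$(T+\Delta A)^2-l\int|\tilde w'|^2ds\le T^2-l^2 .$$
Therefore
$$\Delta A\le\frac v2\int(|\tilde w'|^2-1)\,ds.\tag{9}$$

Let $\eta$ be smooth with compact support in $(0,l)$. Take for $\tilde w$ the nearest-point projection of $w+\varepsilon\eta$ onto $K$. The projection is $1$-Lipschitz, so $|\tilde w-w|\le\varepsilon|\eta|$ and $|\tilde w'|\le|w'+\varepsilon\eta'|$. Letting $\varepsilon\to+0$ in (9), we get
$$-\int|\eta|\,ds\le v\int\langle w',\eta'\rangle\,ds .$$
The same holds for $-\eta$. Hence $w''\in L^\infty$ and $|\kappa|\le1/v$.

Next take $\tilde w=w+\varepsilon\phi\,(y-w)$, where $y\in K$ and $\phi\ge0$ is a test function. Since $w''=-\kappa\nu$, inequality (9) gives
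$$\int\phi\,(1-v\kappa)\langle y-w,\nu\rangle\,ds\le0 .$$
Letting $y$ run over a countable dense subset of $K$ proves the assertion about normals.

At a point $s$ where $\nu(s)$ is an outer normal, the function $\sigma\mapsto\langle w(\sigma),\nu(s)\rangle$ has a maximum. Thus $\kappa\ge0$ at almost all such points. At almost all other points $\kappa=1/v$. ∎

Introduce the centre of the tangent circle of radius $v$:
$$c=w-v\nu,\qquad c'=(1-v\kappa)\,w'.\tag{10}$$
On an interval where $c$ is constant, $w$ runs counterclockwise along this circle.

**Lemma 4.** *On an interval where $c$ is constant, $\theta$ increases by less than $2\pi$.*

*Proof.* Otherwise $w$ contains a full circle of radius $v$, so $T=l/v\ge2\pi$. Delete this circle. The new value of $T$ is $T-\pi v^2>0$, and $T^2-l^2$ changes by
$$(T-\pi v^2)^2-(l-2\pi v)^2-(T^2-l^2)=\pi v^2(2T-4\pi+\pi v^2)>0 .$$
This contradicts (4). ∎

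### 3.3. Optimal trajectories

**Theorem 2.** *Let a longest trajectory have speed $v>0$ smaller than the inradius of $K$. On the interval*
$$\theta(0)+3\pi\le\theta(s)\le\theta(l)-3\pi\tag{11}$$
*its projection runs counterclockwise along $\partial C_v$. The rest of the projection has length at most $17\operatorname{diam}K$.*

*Proof.* For any $s,s'$, formula (10) gives
$$\langle c(s')-c(s),\nu(s')\rangle=\int_s^{s'}(1-v\kappa(\sigma))\sin(\theta(s')-\theta(\sigma))\,d\sigma .\tag{12}$$
Since $\theta$ is nondecreasing, this is nonnegative whenever $|\theta(s')-\theta(s)|\le\pi$, in either order of $s$ and $s'$.

Let $S$ be the interval $\theta(0)+\pi\le\theta(s)\le\theta(l)-\pi$. We first show that
$$c(s)\in K_{-v}\qquad\text{for }s\in S.\tag{13}$$
This is a local form of Blaschke's rolling theorem. Given a unit vector $e$, choose $s'$ with $\nu(s')=e$ and $|\theta(s')-\theta(s)|\le\pi$. By (12),
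$$\langle c(s),e\rangle+v\le\langle w(s'),e\rangle\le\max_{y\in K}\langle y,e\rangle .$$
As $e$ is arbitrary, (13) follows.

Now let $s$ satisfy (11). We claim that $\nu(s)$ is an outer normal to $K_{-v}$ at $c(s)$.

Let $\Sigma$ be the support of the measure $(1-v\kappa)\,ds$. By Lemma 3 and continuity, at every point of $\Sigma$ the vector $\nu$ is an outer normal to $K$ at $w$. For $y\in K_{-v}$ we have $y+v\nu\in K$, and hence $\langle y-c,\nu\rangle\le0$. Together with (13), this proves the claim at every point of $\Sigma\cap S$.

If $s\notin\Sigma$, let $s_0<s_1$ be the ends of the component of $[0,l]\setminus\Sigma$ containing $s$. On $[s_0,s_1]$ the centre is a constant $c_*$. By Lemma 4, the angle $\psi=\theta(s_1)-\theta(s_0)$ lies in $(0,2\pi)$. By (11), the points $s_0,s_1$ therefore lie in the interior of $S$, and so they belong to $\Sigma$. Thus $\nu(s_0)$ and $\nu(s_1)$ are outer normals to $K_{-v}$ at $c_*$.

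For small $\varepsilon>0$, inclusion (13) yields
$$0\ge\langle c(s_1+\varepsilon)-c_*,\nu(s_0)\rangle=-\int_{s_1}^{s_1+\varepsilon}(1-v\kappa)\sin(\theta(\sigma)-\theta(s_0))\,d\sigma .$$
The measure $(1-v\kappa)\,ds$ has positive mass on $[s_1,s_1+\varepsilon]$, because $s_1\in\Sigma$ and there is no mass on $[s_0,s_1]$. Hence $\sin\psi\ge0$, that is, $\psi\le\pi$.

The value $\psi=\pi$ is impossible, since $K_{-v}$ has interior points and cannot have opposite normals at one point. So $\psi<\pi$, and $\nu(s)$ is a nonnegative combination of $\nu(s_0)$ and $\nu(s_1)$. The claim follows.

Consequently $w=c+v\nu$ lies on $\partial C_v$, with outer normal $\nu=-iw'$. This is the first assertion.

An arc on which $\theta$ varies by at most $\pi/2$ has length at most $\sqrt2$ times its chord. Twelve such arcs cover the complement of (11), and $12\sqrt2<17$. ∎

**Theorem 3.** *Let $K$ be convex with $h>1$. For all sufficiently large $Z$, every longest trajectory is of the form described in Theorem 2. Its speed satisfies*
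$$v=\frac1h+O\Big(\frac1Z\Big)$$
*uniformly in $w_0,w_1\in K$.*

*Proof.* By Theorem 1, $v\to\rho=1/h$, so Theorem 2 applies for large $Z$. Also $T\ge d\ge Z-O(1)$, so $l=vT\to\infty$. Hence the projection contains a full turn along $\partial C_v$.

Put $a=|C_v|$ and $P=P(C_v)\le P(K)$. Inserting or deleting one turn and using (4), we obtain
$$(T\pm a)^2-(l\pm P)^2\le T^2-l^2 .$$
Since $l=vT$, this gives $|a-vP|\le P^2/(2T)$.

By Steiner's formulas, $a-vP=|K_{-v}|-\pi v^2$. The area $|K_{-v}|$ is nonincreasing in $v$, so (8) implies $|a-vP|\ge\pi|v^2-\rho^2|$. The two estimates prove the theorem. ∎

**Corollary 2.** *Let $K=\{|w|\le R\}$ with $R<2$, so that $\rho=R/2$. For two points of the axis $w=0$ with $Z>0$,*
$$d=\max\Big\{Z,\ \frac{Z-\pi\rho^2}{\sqrt{1-\rho^2}}\Big\}.$$
*In particular, the axis is longest exactly up to the height $\pi(1+\sqrt{1-\rho^2})$.*

*Proof.* The constant projection gives $J=Z$. A nonconstant optimal projection follows circles of radius $v$ in the interior of $K$, by Lemma 3. By Lemma 4 it must touch $\partial K$, and it does so tangentially. A circle through $0$ tangent to $\partial K$ has radius $R/2$, so $v=\rho$.

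An arc that leaves $\partial K$ returns only after a full circle, which Lemma 4 forbids. Hence the projection consists of a half-circle, an arc of $\partial K$ and a half-circle. On such a curve $A=\rho l-\pi\rho^2$. With $l=\rho T$ this gives
$$T=\frac{Z-\pi\rho^2}{1-\rho^2},\qquad J=\frac{Z-\pi\rho^2}{\sqrt{1-\rho^2}} .$$
This trajectory exists when $T\ge2\pi$, that is, when $Z\ge\pi(2-\rho^2)$. Its length exceeds $Z$ exactly when $Z>\pi(1+\sqrt{1-\rho^2})$, and this threshold is at least $\pi(2-\rho^2)$. ∎

## 4. Third problem: the smallest closed trajectory

### 4.1. Problem statement

Let $n\ge1$ be arbitrary. Denote by $D_n$ the infimum of the diameters of the projections to $\mathbb C^n$ of nonconstant closed admissible curves in $G_n$. By Lemma 1, these projections are exactly the closed curves with $A\ge l>0$. By scaling,
$$\frac1{D_n}=\sup\frac{A(\gamma)}{l(\gamma)\operatorname{diam}\gamma},\tag{14}$$
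where the supremum is over all nonconstant closed rectifiable curves. We estimate this quantity from both sides.

Both estimates use the Fejér kernel
$$F_N(s)=1+2\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\cos js=\frac1N\Big(\frac{\sin(Ns/2)}{\sin(s/2)}\Big)^2\ge0 .$$

### 4.2. An inequality between area, length and diameter

**Theorem 4.**

1. *Every closed rectifiable curve in $\mathbb R^m$ of length $l$ and diameter $D$ spans a disc of area at most*
$$\frac{lD}{2\sqrt3}\sqrt{1-\frac1{2(m+1)^2}} .\tag{15}$$
*If $\mathbb R^m=\mathbb C^n$, the same number bounds $A$.*

2. *The curve*
$$\gamma_n(s)=\big(\sqrt n\,e^{is},\ \sqrt{n-1}\,e^{2is},\ \dots,\ e^{nis}\big)\in\mathbb C^n,\qquad s\in[0,2\pi],$$
*satisfies*
$$A=\frac{lD}{2\sqrt3}\sqrt{1-\frac1{(n+1)^2}},\tag{16}$$
*and every Lipschitz disc spanning it has at least this area.*

*Hence $1/(2\sqrt3)$ is the best constant valid in all dimensions.*

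*Proof.* 1. We may assume $l>0$. Parametrize the curve on $[0,2\pi]$ with constant speed and expand it as
$$w(s)=\sum_{k\in\mathbb Z}a_ke^{iks}.$$
We take $a_k\in\mathbb C^n$ for a curve in $\mathbb C^n$, and $a_k\in\mathbb C^m$ for a curve in $\mathbb R^m\subset\mathbb C^m$. Put
$$S_p=\sum_{k\ne0}|k|^p|a_k|^2 .$$
Then $l=2\pi\sqrt{S_2}$. The harmonic extension $f$ of $w$ to the unit disc has area at most $\frac12\int|\nabla f|^2=\pi S_1$. In $\mathbb C^n$ we also have $A=\pi\sum k|a_k|^2\le\pi S_1$. So it suffices to bound $\pi S_1$ by (15).

The diameter enters in two ways. First, averaging $|w(s+\tau)-w(s)|^2\le D^2$ over $s$ gives
$$\sum_k|a_k|^2(1-\cos k\tau)\le\frac{D^2}2\qquad\text{for all }\tau\in\mathbb R.\tag{17}$$
Second, Jung's theorem [13, 2.10.41] places the curve in a ball of radius $D\sqrt{m/(2m+2)}$. Since $S_0$ is the mean of $|w-a_0|^2$, and $a_0$ minimizes the mean squared distance to the curve,
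$$S_0\le\frac{D^2}2\Big(1-\frac1{m+1}\Big).\tag{18}$$

We combine these by means of the inequality
$$x-x^2\le\sum_{j\ge1}\frac{1-\cos2\pi jx}{\pi^2j^2},\qquad x\ge0.\tag{19}$$
On $[0,1]$ this is an equality, namely the Fourier series of $x-x^2$. For $x>1$ the left side is negative.

Put
$$M=2(m+1),\qquad \beta=\frac{27}{8\pi^2M},\qquad b_j=\frac{2\beta}M\max\Big\{1-\frac jM,\,0\Big\}.$$
Since $j^2(1-j/M)\le4M^2/27$, the numbers $\mu_j=(\pi j)^{-2}-b_j$ are nonnegative. Moreover,
$$\sum_{j\ge1}\mu_j=\frac16-\beta\Big(1-\frac1M\Big),\qquad \sum_{j\ge1}b_j(1-\cos2\pi jx)=\beta\Big(1-\frac{F_M(2\pi x)}M\Big)\le\beta .$$
Thus (19) implies
$$x-x^2\le\beta+\sum_{j\ge1}\mu_j(1-\cos2\pi jx),\qquad x\ge0 .$$

Substitute $x=\lambda|k|$ with $\lambda>0$, multiply by $|a_k|^2$ and sum over $k\ne0$. Using (17) with $\tau=2\pi j\lambda$, and (18), we get
$$\lambda S_1-\lambda^2S_2\le\frac{D^2}2\Big[\beta\Big(1-\frac2M\Big)+\frac16-\beta\Big(1-\frac1M\Big)\Big]=\frac{D^2}{12}\Big(1-\frac{81}{16\pi^2(m+1)^2}\Big).$$
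Since $\pi^2<81/8$, the choice $\lambda=S_1/(2S_2)$ gives
$$S_1^2\le\frac{D^2S_2}3\Big(1-\frac1{2(m+1)^2}\Big).$$
This is the required bound.

2. Put $N=n+1$, so that $|a_k|^2=N-k$ for $1\le k<N$. Then
$$|\gamma_n(s+\tau)-\gamma_n(s)|^2=2\sum_{k=1}^{N-1}(N-k)(1-\cos k\tau)=N^2-NF_N(\tau).$$
The kernel $F_N$ is nonnegative and vanishes at $2\pi/N$, so $D=N$. The curve has constant speed, and
$$A=\pi\sum_k k(N-k)=\frac{\pi N(N^2-1)}6,\qquad l^2=4\pi^2\sum_k k^2(N-k)=\frac{\pi^2N^2(N^2-1)}3 .$$
These formulas give (16). Finally, $|d\alpha|$ is at most $1$ on orthonormal pairs. By Stokes' formula, every spanning disc has area at least $A$. ∎

### 4.3. Attainable set and existence of optimal trajectories

**Theorem 5.** *We have $D_1=4$, and for all $n\ge1$*
$$2\sqrt3\,\Big(1-\frac1{2(2n+1)^2}\Big)^{-1/2}\le D_n\le2\sqrt3\,\Big(1-\frac1{(n+1)^2}\Big)^{-1/2}.$$
*In particular, $D_n\le3\sqrt6/2<4$ for $n\ge2$. On the other hand, for every $n$, a nonconstant closed trajectory whose projection lies in a real affine plane has a projection of diameter at least $4$.*

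*Proof.* The two-sided estimate follows from (14) and Theorem 4. For $n=1$ its right side equals $4$.

Let a closed curve of diameter $D$ lie in a real affine plane. On this plane $d\alpha=\omega\,d(\mathrm{area})$, where $0\le\omega\le1$ for a suitable orientation. The sets $E_j$ of (7) lie in the convex hull of the curve. The isodiametric inequality $|E_j|\le\pi D^2/4$ and the isoperimetric inequality $4\pi|E_j|\le P(E_j)^2$ give $|E_j|\le DP(E_j)/4$. Summing over $j$, we obtain $A\le lD/4$. This proves the last assertion and the inequality $D_1\ge4$. ∎

**Corollary 3.** *Let $K\subset\mathbb C^n$ be the closure of a bounded connected Lipschitz domain with $\operatorname{diam}K\le2\sqrt3$. Then every attainable point of system (1) is reached by a longest trajectory. The number $2\sqrt3$ cannot be replaced by a larger one independent of $n$, even for convex $K$.*

*Proof.* By Theorem 4(1), $\rho(K)<1$, so Theorem 1(3) applies.

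The convex hull of $\gamma_n$ has interior points, because the functions $1,\cos ks,\sin ks$ are linearly independent. It has the same diameter as $\gamma_n$. Scale it to any diameter $D>2\sqrt3$. By (16), $\rho>1$ for large $n$, and then $d\equiv+\infty$. ∎

**Corollary 4.** *For every $n\ge2$ there is a convex body $K\subset\mathbb C^n$ for which system (1) is globally controllable, although no nonconstant closed trajectory has a planar projection.*

*Proof.* Scale the convex hull of $\gamma_n$ to a diameter strictly between $3\sqrt6/2$ and $4$. Then $\rho>1$ by (16), and Theorems 1 and 5 apply. ∎

Thus, from dimension five on, the absence of closed trajectories in a cylinder cannot be tested on the three-dimensional Heisenberg subgroups and their cosets.

## 5. Conclusion

A state constraint makes the Lorentzian problem with timelike centre solvable exactly when $\rho(K)<1$. For a planar Lipschitz Jordan base this condition is $h>1$. For a planar convex base we have described the longest trajectories of large height, apart from two arcs of bounded length. In all dimensions, a base of diameter at most $2\sqrt3$ excludes closed trajectories, and this dimension-free bound is sharp.

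We have not determined $D_n$ exactly for a fixed $n\ge2$. It would be interesting to know whether the upper bound in Theorem 5, given by the curves $\gamma_n$, is always its true value.
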